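# Sharp Limits of Hyperbolic Sliced-Wasserstein over All Lipschitz Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced-Wasserstein discrepancies on hyperbolic space compare distributions through geodesic or horospherical projections. We determine how much can be gained by using any other random 1-Lipschitz map to the real line. Consider measures on a ball of radius $R\ge2$ in dimension $d\ge2$, at truncated Wasserstein distance at least $\varepsilon\in(0,1/2]$. For every order $1\le p<\infty$, we find the largest discrepancy that a data-independent slicing can guarantee, up to constants depending only on $d$ and $p$. Its exponential rate is $e^{-(d-1)R/\max(p,2)}$, and its form changes at $p=2$ and at $p=2d/(d-1)$. The optimum is attained by projections perturbed with random bumps. For small fixed $\varepsilon$, geodesic and horospherical projections are optimal up to a constant when $p>2$, lose a factor of order $\sqrt R$ when $p=2$, and lose an exponential factor when $p<2$. On a fixed hyperbolic or Euclidean ball, we also determine the supremum of the Hölder exponents with which such a slicing can control $W_p$.

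## 1. Introduction

Hyperbolic spaces are a standard choice for representing hierarchical data, because the volume of a ball grows exponentially with its radius (Nickel & Kiela, 2017). To compare distributions on them cheaply, Bonet et al. (2023) adapted the sliced-Wasserstein distance of Rabin et al. (2011). Their two discrepancies, GHSW and HHSW, use geodesic and horospherical projections, and were later extended to Cartan–Hadamard manifolds (Bonet et al., 2024). The two behave very differently far from the origin, and Bonet et al. (2023) end by suggesting further constructions. This raises the question of how well the *best possible* projections would do.

Sharp comparisons with the Wasserstein distance are known for linear projections on a Euclidean ball. After the first bound of Bonnotte (2013), the optimal Hölder exponent for $p=1$ was found by Carlier et al. (2025), and its max-sliced counterpart by Bobkov & Götze (2024) and Niles-Weed & Shkrob (2026). Zighem (2026) settled all finite $p$. The extremal examples in these works are designed against hyperplanes, and do not constrain nonlinear projections such as those of Kolouri et al. (2019).

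For general Lipschitz projections, the only obstruction we know of compares empirical convergence rates, as in Bobkov & Götze (2024). On a hyperbolic ball it gives the rate $e^{-(d-1)R/(2p)}$, which for $p=2$ is only the square root of the true one. Averages of Lipschitz maps to the line were studied for points, rather than measures, by Matoušek & Rabinovich (2001).

**Contributions.** We optimize over all probability distributions on 1-Lipschitz real functions, for fixed $d\ge2$ and $1\le p<\infty$.

- We determine the best worst-case separation, jointly in the radius and the accuracy (Theorem 3.1). This requires a bound valid for every slicing and a new slicing that attains it.
- On a fixed ball, we determine the optimal Hölder exponent for controlling $W_p$ (Theorem 3.4). It exceeds the sharp linear exponent exactly when $p<(d+2)/2$.
- At small fixed accuracy, we measure how far GHSW and HHSW are from the optimum (Proposition 5.1). We also extend the obstruction to projections learned from a family of limited size (Corollary 5.2).

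## 2. Background

This section fixes the notation for transport distances and for hyperbolic space.

### 2.1 Optimal Transport

**Wasserstein distances.** Let $(\mathcal X,d_{\mathcal X})$ be a compact metric space, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu,\nu\in\mathcal P(\mathcal X)$. We use
$$W_p^p(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int d_{\mathcal X}^p\,d\gamma,\qquad D(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int\min(d_{\mathcal X},1)\,d\gamma .$$
The truncated distance satisfies $D\le W_1\le W_p$. By duality, $D$ is the maximum of $\int\varphi\,d(\mu-\nu)$ over 1-Lipschitz functions $\varphi:\mathcal X\to[0,1]$.

**Sliced-Wasserstein discrepancies.** A *slicing* is a Borel probability measure $\Lambda$ on the 1-Lipschitz functions $\mathcal X\to\mathbb R$. It defines
$$SW_{p,\Lambda}^p(\mu,\nu)=\int W_p^p(f_\#\mu,f_\#\nu)\,d\Lambda(f).$$
The Lipschitz condition gives $SW_{p,\Lambda}\le W_p$. It also suffices for the proof of dimension-free sample complexity in Bonet et al. (2023).

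### 2.2 Hyperbolic Spaces

Let $\mathbb H^d$ be the hyperbolic space of curvature $-1$, with distance $d_{\mathbb H}$ and origin $o$. We write $B(x,r)$ for closed balls, $B_R=B(o,R)$, and $x=(r,u)\in[0,\infty)\times S^{d-1}$ in polar coordinates. Let $\lambda$ be the uniform probability on $S^{d-1}$. Throughout,
$$d\ge2,\qquad 1\le p<\infty,\qquad R\ge2,\qquad m=d-1,\qquad V=e^{mR}.$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $p$ unless stated otherwise. Thus $\mathrm{vol}(B_R)\asymp V$.

The geodesic coordinate $P^v$ and the Busemann function $B^v$ in direction $v\in S^{d-1}$ are given by
$$\tanh P^v(x)=\tanh r\,\langle u,v\rangle,\qquad e^{B^v(x)}=\cosh r-\sinh r\,\langle u,v\rangle. \tag{1}$$
Both are 1-Lipschitz. With $v\sim\lambda$ they define slicings $\Lambda_G$ and $\Lambda_H$, whose discrepancies are $GHSW_p$ and $HHSW_p$.

## 3. Optimal Slicing of Hyperbolic Spaces

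We first state the main result, then describe its two halves, and finally turn to Hölder exponents. Appendix A contains the proofs.

### 3.1 Worst-Case Separation

Define
$$\omega_p(\Lambda;R,\varepsilon)=\inf\{SW_{p,\Lambda}(\mu,\nu):\ \mu,\nu\in\mathcal P(B_R),\ D(\mu,\nu)\ge\varepsilon\}.$$
A discrepancy below this threshold certifies that $D(\mu,\nu)<\varepsilon$, so larger values are better. Let $\omega_p^*(R,\varepsilon)$ be its supremum over all slicings of $B_R$. The slicing may depend on $p$, $R$ and $\varepsilon$, but not on $\mu$ and $\nu$.

Put $p_d=2d/(d-1)$ and, for $0<\varepsilon\le1$,
$$\Theta_p(R,\varepsilon)=\begin{cases}
\varepsilon^{(d+1)/2}\,\sqrt R\;e^{-(d-1)R/2}, & 1\le p\le2,\\
\varepsilon^{(d+1)/2}\,e^{-(d-1)R/p}, & 2<p<p_d,\\
\varepsilon^{(d+1)/2}\,\big(\log(e/\varepsilon)\big)^{1/p}\,e^{-(d-1)R/p}, & p=p_d,\\
\varepsilon^{1+d/p}\,e^{-(d-1)R/p}, & p>p_d.
\end{cases}$$

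**Theorem 3.1 (Optimal separation).** *For all $R\ge2$ and $0<\varepsilon\le1/2$,*
$$\omega_p^*(R,\varepsilon)\asymp\Theta_p(R,\varepsilon).$$

On $B_R$ we have $D^p\le W_p^p\le(2R)^pD$. At fixed $\varepsilon$, replacing $D$ by $W_p$ in the definition therefore changes the optimum by at most a power of $R$.

### 3.2 Pairs That Are Hard for Every Projection

Let $c_1,\dots,c_n$ be a maximal $4\varepsilon$-separated subset of $B_{R-1}$. Comparing volumes gives $n\asymp V\varepsilon^{-d}$. Choose geodesic segments $I_i=[x_i^{-1},x_i^{+1}]$ of length $2\varepsilon$ with midpoints $c_i$. We use two background probability measures:

- $\beta_1$ is normalized length on $\bigcup_iI_i$.
- $\beta_2$ is the law of $(r,u)$, where $u\sim\lambda$ and $r$ is independent of $u$, with density proportional to $e^{-(R-r)/2}$ on $[0,R]$.

For $s\in\{-1,1\}^n$, set
$$\mu_s=\frac1{2n}\sum_{i=1}^n\delta_{x_i^{s_i}}+\frac14\beta_1+\frac14\beta_2 .$$

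**Proposition 3.2 (Hard pairs).** *Let $0<\varepsilon\le1/2$. Then $D(\mu_s,\mu_{-s})\ge\varepsilon$ for every $s$. If $s$ is uniform, then for every 1-Lipschitz $f:B_R\to\mathbb R$ and every $q\ge\max(p,2)$,*
$$\big(\mathbb E_s\,W_p^q(f_\#\mu_s,f_\#\mu_{-s})\big)^{1/q}\lesssim\sqrt q\;\Theta_p(R,\varepsilon).$$

If $N$ segments cross a level of $f$, their random orientations leave a net flux of order $\sqrt N/n$. Since $f$ is Lipschitz, the background puts density at that level, which makes the flux cheap to transport.

For $p=2$, the resulting bound is the same at every level, and the range of $f$ has length at most $2R$. For $p>2$, the levels near the extrema of $f$ dominate. They produce the integral $\int_\varepsilon^1h^{-(d-1)(p/2-1)}dh$, whose critical exponent is $p_d$.

### 3.3 Rough Projections

Fix a scale $\delta=2^{-k}$ with $k\ge0$ an integer. Draw a Poisson process of intensity $\delta^{-d}\mathrm{vol}$ on $\mathbb H^d$. Let $Z$ be the set of its points in $B_{R+1}$ having no other point within distance $2\delta$; this is the hard-core process of Matérn (1960). With independent uniform signs $s_z$, put
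$$\chi_z(x)=(\delta-d_{\mathbb H}(x,z))_+,\qquad \zeta=\sum_{z\in Z}s_z\chi_z .$$
The supports are disjoint, so $\zeta$ is 1-Lipschitz. We add it to the 1-Lipschitz function
$$g(x)=\begin{cases}\tfrac14\,r\,\angle(u,e_1), & p\le2,\\ d_{\mathbb H}(x,y), & p>2,\end{cases}$$
where $y$ is uniform in $B_{R+2}$ and independent of $\zeta$. Let $\Lambda_\delta$ be the law of $(g+\zeta)/2$.

Let $K_\delta$ be the Markov kernel with symmetric density $\chi_z(x)/\int\chi_z\,d\mathrm{vol}$. We write $T_\delta=\|K_\delta(\mu-\nu)\|_{L^1}$, which measures the difference between $\mu$ and $\nu$ at scale $\delta$.

**Proposition 3.3 (One scale).** *For all $\mu,\nu\in\mathcal P(B_R)$,*
$$SW_{p,\Lambda_\delta}(\mu,\nu)\gtrsim\Theta_p(R,\delta)\,T_\delta .$$

The optimal slicing is a mixture of the $\Lambda_\delta$. Random signs come from sketching (Alon et al., 1999), and multiscale approximations of transport are classical (Indyk & Thaper, 2003). Here the function $g$ spreads the bumps over many levels, so that a single one-dimensional transport problem reads many sketches at once.

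### 3.4 Hölder Exponents

**Theorem 3.4 (Optimal exponent).** *Let $\mathcal X$ be a fixed ball $B_R\subset\mathbb H^d$ or the closed Euclidean unit ball of $\mathbb R^d$. Consider the exponents $\alpha>0$ for which some slicing $\Lambda$ and some constant $C$ satisfy $W_p\le C\,SW_{p,\Lambda}^\alpha$ on $\mathcal P(\mathcal X)$. Their supremum is*
$$\alpha_p^*=\min\Big\{\frac1p,\ \max\Big\{\frac2{d+1},\frac p{p+d}\Big\}\Big\}.$$
*One slicing achieves every $\alpha\in(0,\alpha_p^*)$.*

For uniformly distributed linear projections, the supremum is $1/\max\{p,\,2+(d-2)/\min(p,2)\}$ (Zighem, 2026, Theorem 1.1). Rough projections thus improve $1/d$ to $2/(d+1)$ for $p=1$, and $2/(d+2)$ to $2/(d+1)$ for $p=2$. For $p\ge(d+2)/2$, no slicing improves on the linear exponent.

## 4. Implementation

A sample from the optimal slicing of Theorem 3.1 is obtained as follows.

> **Algorithm 1.** Let $J$ be the integer with $\varepsilon/16<2^{-J}\le\varepsilon/8$.
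> 1. Draw $k\in\{0,\dots,J\}$ with probability proportional to $2^{-(J-k)/4}$.
> 2. Draw $g$ and $\zeta$ as in Section 3.3, with $\delta=2^{-k}$.
> 3. Return $f=(g+\zeta)/2$.

**Complexity.** The value $\zeta(x)$ depends only on the Poisson points within distance $3\delta$ of $x$. Their expected number is bounded independently of $R$ and $\varepsilon$, so the process only needs to be generated near the data. This bound grows with $d$, and we do not claim that the construction is practical in high dimension.

## 5. Application

We draw consequences for the two existing discrepancies, for learned projections and for gradient flows.

**Geodesic and horospherical projections.**

**Proposition 5.1.** *There is $\varepsilon_0\in(0,1/2]$, depending only on $d$, such that for $0<\varepsilon\le\varepsilon_0$ and $\Lambda\in\{\Lambda_G,\Lambda_H\}$,*
$$\omega_p(\Lambda;R,\varepsilon)\asymp e^{-(d-1)R/p},$$
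*with constants depending on $d$, $p$ and $\varepsilon$.*

At such a fixed accuracy, the largest possible improvement over $GHSW_p$ or $HHSW_p$ has the following order.

| Order | $1\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| $\omega_p^*/\omega_p(\Lambda)$ | $\sqrt R\,e^{(d-1)(1/p-1/2)R}$ | $\sqrt R$ | $1$ |

**Learned projections.** Maximizing over all 1-Lipschitz projections recovers $W_1$ (Díaz Martín et al., 2026). Maximizing over a small family gains little in the worst case.

**Corollary 5.2.** *Let $0<\varepsilon\le1/2$. Let $\mathcal F$ be a family of 1-Lipschitz functions on $B_R$ containing a $\Theta_p(R,\varepsilon)$-net of size $\mathcal N$ for the uniform norm. Then there are $\mu,\nu\in\mathcal P(B_R)$ with $D(\mu,\nu)\ge\varepsilon$ and*
$$\sup_{f\in\mathcal F}W_p(f_\#\mu,f_\#\nu)\lesssim\sqrt{1+\log\mathcal N}\;\Theta_p(R,\varepsilon).$$

For example, suppose $\mathcal F$ is an $e^{O(R)}$-Lipschitz image of the unit ball of $\mathbb R^K$. At fixed $\varepsilon$ we have $\log\mathcal N=O(KR)$. For $p\le2$, keeping the worst-case separation bounded away from zero then requires at least of order $e^{(d-1)R}/R^2$ parameters.

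**Gradient flows.** Given a slicing $\Lambda$, take a pair $(\mu_0,\nu)$ with $D(\mu_0,\nu)\ge\varepsilon$ and $SW_{2,\Lambda}(\mu_0,\nu)\lesssim\Theta_2(R,\varepsilon)$. Let $(\mu_t)$ be a curve whose $W_2$-speed satisfies $\int_0^t|\dot\mu|^2\le SW_{2,\Lambda}^2(\mu_0,\nu)$. This follows from the energy dissipation inequality for a gradient flow of $\frac12SW^2_{2,\Lambda}(\cdot,\nu)$. By Cauchy–Schwarz, $W_2(\mu_0,\mu_t)\lesssim\sqrt t\,\Theta_2(R,\varepsilon)$. Reaching $W_2(\mu_t,\nu)\le\varepsilon/2$ therefore takes time
$$t\gtrsim\varepsilon^{-(d-1)}e^{(d-1)R}/R .$$

## 6. Conclusion and Discussion

Every Lipschitz slicing of a hyperbolic ball loses a factor exponential in the radius, and Theorem 3.1 gives the exact order of the smallest possible loss. For quadratic cost and small fixed accuracy, GHSW and HHSW are within a factor of order $\sqrt R$ of this limit.

These are worst-case statements in fixed dimension. They do not cover projections onto trees, or slicing measures of unbounded total mass, as allowed in Nguyen (2026). We have not determined the dependence on $d$, nor whether the supremum in Theorem 3.4 is attained.

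## A. Proofs

For $p>2$, put $b=m(p/2-1)$ and
$$\Psi(\varepsilon)=\int_0^1\min\{1,(\varepsilon/h)^b\}\,dh,\qquad0<\varepsilon\le1 .$$
This function is nondecreasing. It has order $\varepsilon^b$, $\varepsilon\log(e/\varepsilon)$ or $\varepsilon$ according as $b<1$, $b=1$ or $b>1$. Since $b=1$ exactly when $p=p_d$,
$$\Theta_p(R,\varepsilon)^p\asymp\varepsilon^{p+m}\,\Psi(\varepsilon)/V\qquad(p>2). \tag{2}$$

### A.1 Preliminary Lemmas

If $h$ is a 1-Lipschitz real function on a compact interval $I$, then $|E\cap h(I)|\le|h^{-1}(E)|$ for every Borel set $E$. In other words,
$$h_\#(\mathrm{Leb}|_I)\ge\mathrm{Leb}|_{h(I)} . \tag{3}$$

The first lemma is a one-dimensional form of a known comparison with weighted negative Sobolev norms (Peyre, 2018; Bobkov & Ledoux, 2019). Zighem (2026, Lemma 4.1) uses its $W_\infty$ analogue, also with a common background measure.

**Lemma A.1.** *Let $\alpha,\beta\in\mathcal P(\mathbb R)$ have compact support and distribution functions $F,G$. Suppose both dominate $\rho(t)\,dt$, with $\rho\ge0$. For $y\in(0,1)$, let $J_y$ be the open interval between the quantiles $F^{-1}(y)$ and $G^{-1}(y)$. Then $F\ne G$ on $J_y$, and*
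$$\int_{J_y}\rho\le|F(t)-G(t)|\qquad(t\in J_y). \tag{4}$$
*Moreover, for $p>1$,*
$$W_p^p(\alpha,\beta)\le\int_{\{F\ne G\}}|F-G|^p\rho^{1-p}\,dt .$$

*Proof.* By symmetry, assume $J_y=(t_0,t_1)$ with $t_0=F^{-1}(y)$. For $t\in J_y$ we have $G(t)<y\le F(t)$, and
$$F(t)-y\ge F(t)-F(t_0)\ge\int_{t_0}^t\rho,\qquad y-G(t)\ge G(t_1-)-G(t)\ge\int_t^{t_1}\rho .$$
Adding these gives (4).

We may assume that the last integral in the statement is finite. Hölder's inequality and (4) give
$$|J_y|^p\le\int_{J_y}\Big(\frac{|F-G|}\rho\Big)^{p-1}\cdot\Big(\int_{J_y}\frac\rho{|F-G|}\Big)^{p-1}\le\int_{J_y}\Big(\frac{|F-G|}\rho\Big)^{p-1}.$$
Now $W_p^p=\int_0^1|J_y|^p\,dy$, and $\{y:t\in J_y\}$ has measure at most $|F(t)-G(t)|$. Integrating in $y$ finishes the proof. ∎

**Lemma A.2.** *Let $E_j$ be intervals such that each real number lies in at most seven of them. Let $\psi_j$ be 1-Lipschitz and vanish outside $E_j$. For compactly supported $\alpha,\beta\in\mathcal P(\mathbb R)$, put $X_j=|\int\psi_j\,d(\alpha-\beta)|$ and $Y_j=(\alpha+\beta)(E_j)$. Then, omitting the terms with $Y_j=0$,*
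$$\sum_jX_j^p/Y_j^{p-1}\le14\,W_p^p(\alpha,\beta).$$

*Proof.* Let $\gamma$ be an optimal coupling and $A_j=\{(t,t'):t\in E_j\text{ or }t'\in E_j\}$. Then $X_j\le\int_{A_j}|t-t'|\,d\gamma$ and $\gamma(A_j)\le Y_j$. Hence $X_j^p\le Y_j^{p-1}\int_{A_j}|t-t'|^p\,d\gamma$. Each pair $(t,t')$ lies in at most 14 of the sets $A_j$. ∎

The next lemma carries the multiscale coupling of Zighem (2026, Theorem 1.3) over to $\mathbb H^d$. Write $\delta_k=2^{-k}$, $K_k=K_{\delta_k}$ and $T_k=T_{\delta_k}$.

**Lemma A.3.** *For $\mu,\nu\in\mathcal P(B_R)$ and every integer $J\ge0$,*
$$D(\mu,\nu)\le4\delta_J+4\sum_{k=0}^J\delta_kT_k,\qquad W_p^p(\mu,\nu)\le C_{p,R}\Big(\delta_J^p+\sum_{k=0}^J\delta_k^pT_k\Big).$$

*Proof.* The density of $K_jK_k$ is invariant under isometries. Any two points can be swapped by an isometry, so this density is symmetric. Taking transposes gives $K_jK_k=K_kK_j$. Markov kernels contract $L^1$, hence
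$$\|K_kK_{k+1}\cdots K_J(\mu-\nu)\|_{L^1}\le T_k .$$

Run two Markov chains from $U\sim\mu$ and $U'\sim\nu$, applying $K_J,\dots,K_0$ in this order. Let $U_k,U_k'$ be their positions after $K_k$. We use the maximal coupling theorem (Goldstein, 1979): two chains with the same transition kernels on a Polish space can be coupled so that, at every time, the probability that they differ is the total variation distance between their laws. Thus $\mathbb P(U_k\ne U_k')\le T_k/2$ for all $k$.

If $U_k=U_k'$, then $d_{\mathbb H}(U,U')\le2\sum_{j\ge k}\delta_j\le4\delta_k$. Therefore
$$\mathbb P\big(d_{\mathbb H}(U,U')>4\delta_k\big)\le T_k/2\qquad(0\le k\le J).$$
Both bounds follow by splitting the values of $d_{\mathbb H}(U,U')$ into $[0,4\delta_J]$, the intervals $(4\delta_k,8\delta_k]$ for $1\le k\le J$, and $(4,2R]$. ∎

### A.2 Proof of Proposition 3.2 and Corollary 5.2

**Separation.** The $2n$ endpoints are $2\varepsilon$-separated, and $2\varepsilon\le1$. The test function $\min\{1,\min_id_{\mathbb H}(\cdot,x_i^{-s_i})\}$ gives $D(\mu_s,\mu_{-s})\ge\varepsilon$.

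**Reduction to an integral over levels.** Fix $f$, and put
$$e_i(t)=\mathbf 1\{f(x_i^{+1})\le t\}-\mathbf 1\{f(x_i^{-1})\le t\},\qquad N(t)=\sum_ie_i(t)^2 .$$
The distribution functions of $f_\#\mu_s$ and $f_\#\mu_{-s}$ differ by $\frac1{2n}\sum_is_ie_i(t)$. By Khintchine's inequality, the $L^q$ norm of this difference in $s$ is at most $\sqrt{qN(t)}/(2n)$.

Let $\rho$ be the density of the absolutely continuous part of $\frac14f_\#(\beta_1+\beta_2)$, and set $M=8n\varepsilon\rho$. If $e_i(t)\ne0$, then $t\in f(I_i)$. Applying (3) to each segment gives $M\ge N$ almost everywhere. For $p\ge2$, Lemma A.1 and Minkowski's inequality in $L^{q/p}$ yield
$$\big(\mathbb E_sW_p^q\big)^{p/q}\lesssim q^{p/2}\,\frac{\varepsilon^{p-1}}n\,\mathcal I\asymp q^{p/2}\,\frac{\varepsilon^{p+m}}V\,\mathcal I,\qquad\mathcal I=\int_{\{N\ge1\}}N^{p/2}M^{1-p}\,dt. \tag{5}$$

**The case $p\le2$.** For $p=2$, we have $\mathcal I\le|f(B_R)|\le2R$, and (5) is the claim. For $p<2$, use $W_p\le W_2$.

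**The case $p>2$.** Since $M\ge N$,
$$\mathcal I\le\int_{f(B_R)}\max(1,M)^{1-p/2}\,dt .$$
For integers $j\ge0$, let $r_j=(R-j)_+$ and $t_j=\max_{B_{r_j}}f$. Then $0\le t_j-t_{j+1}\le1$, and $t_j=f(o)$ for large $j$.

Fix $t\in(t_{j+1},t_j)$ and put $h=t_j-t$. The maximum $t_j$ is attained at a point $(r,u)$ with $r_{j+1}<r\le r_j=R-j$. If $\angle(u',u)<he^{-r_j}$, then $(r,u')$ is at distance less than $h$ from $(r,u)$. Consequently
$$f(r_{j+1},u')<t<f(r,u').$$
So each such ray crosses the level $t$ between the radii $r_{j+1}$ and $r_j$.

These directions have $\lambda$-measure $\gtrsim h^me^{mj}/V$. On $[r_{j+1},r_j]$, the radial density of $\beta_2$ is at least $\frac12e^{-(j+1)/2}$. Apply (3) to each ray and integrate over directions. For almost every $t\in(t_{j+1},t_j)$ this gives $\rho(t)\gtrsim h^me^{(m-1/2)j}/V$. As $m\ge1$, it follows that
$$M(t)\gtrsim(h/\varepsilon_j)^m,\qquad\varepsilon_j=\varepsilon e^{-j/(2m)} .$$

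The interval $(t_{j+1},t_j)$ thus contributes $\lesssim\Psi(\varepsilon_j)$ to $\mathcal I$. In each of the three regimes of $\Psi$, we have $\sum_j\Psi(\varepsilon_j)\lesssim\Psi(\varepsilon)$. The same argument for $-f$ handles the levels below $f(o)$. Hence $\mathcal I\lesssim\Psi(\varepsilon)$, and (2) and (5) prove the proposition. ∎

**Proof of Corollary 5.2.** Take $q=\max(p,2,\log\mathcal N)$, and bound the maximum over the net by the $\ell^q$ norm. By Proposition 3.2, the expected maximum is $\lesssim\mathcal N^{1/q}\sqrt q\,\Theta_p\le e\sqrt q\,\Theta_p$. Some $s$ satisfies the same bound. Replacing $f$ by a nearest element of the net changes the projected distance by at most $2\Theta_p$. ∎

### A.3 Proof of Proposition 3.3

Let $\sigma=\mu-\nu$ and $A(z)=|\int\chi_z\,d\sigma|$, which vanishes outside $B_{R+1}$. On $B_{R+1}$, the process $Z$ has constant intensity
$$\delta^{-d}\exp\big(-\delta^{-d}\mathrm{vol}(B_{2\delta})\big)\asymp\delta^{-d}.$$
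Since $\int\chi_z\,d\mathrm{vol}\asymp\delta^{d+1}$, we obtain
$$\mathbb E\sum_{z\in Z}A(z)\asymp\delta\,T_\delta . \tag{6}$$

We work with $g+\zeta$, which only multiplies the projected distances by 2. Apply Lemma A.2 to the images of $\mu$ and $\nu$ under this map, with
$$\psi_j(t)=\big(3\delta-|t-(j+2)\delta|\big)_+,\qquad E_j=[(j-1)\delta,(j+5)\delta],\qquad j\in\mathbb Z .$$
Let $Z_j=\{z\in Z:j\delta\le g(z)<(j+1)\delta\}$.

Condition on $g$ and $Z$. The bumps have disjoint supports, so $\int\psi_j(g+\zeta)\,d\sigma$ is an affine function of the signs. If $z\in Z_j$ and $x\in B(z,\delta)$, then $|g(x)-g(z)|+\chi_z(x)\le\delta$. Both values $g(x)\pm\chi_z(x)$ then lie in $[(j-1)\delta,(j+2)\delta]$, where $\psi_j$ has slope 1. The coefficient of $s_z$ is therefore exactly $\int\chi_z\,d\sigma$.

Adding a constant to a symmetric random variable cannot decrease its mean absolute value. Khintchine's inequality and Cauchy–Schwarz thus give, for nonempty $Z_j$,
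$$\mathbb E_sX_j\gtrsim\Big(\sum_{z\in Z_j}A(z)^2\Big)^{1/2}\ge|Z_j|^{-1/2}\sum_{z\in Z_j}A(z). \tag{7}$$

**The case $p\le2$.** Write $\theta=\angle(u,e_1)$. The function $g=r\theta/4$ is continuous, and off the axis
$$16|\nabla g|^2=\theta^2+r^2/\sinh^2r\le\pi^2+1 .$$
So $g$ is 1-Lipschitz.

The balls $B(z,\delta)$, $z\in Z_j$, are disjoint and lie in $B_{R+2}\cap\{|g-j\delta|\le2\delta\}$. Under $\lambda$, the angle $\theta$ has a bounded density. The volume of this set is therefore
$$\lesssim\int_0^{R+2}\frac\delta r\,\sinh^mr\,dr\lesssim\frac{\delta V}R .$$
Hence $|Z_j|\lesssim\delta^{-m}V/R$ for every $j$. Lemma A.2 with exponent 1, together with (6) and (7), gives
$$SW_{p,\Lambda_\delta}\ge SW_{1,\Lambda_\delta}\gtrsim\sum_j\mathbb EX_j\gtrsim\big(\delta^mR/V\big)^{1/2}\delta\,T_\delta=\Theta_p(R,\delta)\,T_\delta .$$

**The case $p>2$.** Now $g=d_{\mathbb H}(\cdot,y)$. For $0\le j<1/\delta$, put $v_j=(j+1)^m\delta^d/V$. Volumes of spherical shells give three estimates.

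- The disjoint balls $B(z,\delta)$, $z\in Z_j$, lie in $\{|g-j\delta|\le2\delta\}$, so $|Z_j|\lesssim(j+1)^m$.
- For each $z\in B_{R+1}$ we have $B(z,1)\subset B_{R+2}$, so $\mathbb P_y\big(j\delta\le g(z)<(j+1)\delta\big)\asymp v_j$.
- If $g(x)+\zeta(x)\in E_j$, then $|g(x)-j\delta|\le6\delta$. So $\mathbb EY_j\lesssim v_j$.

Since $y$ and $Z$ are independent, the first two estimates, (6) and (7) give
$$\mathbb EX_j\gtrsim(j+1)^{-m/2}\,v_j\,\delta T_\delta .$$
By Hölder's inequality, $\mathbb E[X_j^p/Y_j^{p-1}]\ge(\mathbb EX_j)^p/(\mathbb EY_j)^{p-1}$. Lemma A.2 and the third estimate now yield
$$SW_{p,\Lambda_\delta}^p\gtrsim(\delta T_\delta)^p\,\frac{\delta^d}V\sum_{0\le j<1/\delta}(j+1)^{-b}\asymp T_\delta^p\,\frac{\delta^{p+m}\Psi(\delta)}V .$$
By (2), this is the claim. ∎

### A.4 Proof of Theorem 3.1

**Upper bound.** For any slicing $\Lambda$, Proposition 3.2 and Fubini's theorem give $\mathbb E_sSW_{p,\Lambda}^p(\mu_s,\mu_{-s})\lesssim\Theta_p(R,\varepsilon)^p$. Some $s$ satisfies the same bound, and $D(\mu_s,\mu_{-s})\ge\varepsilon$.

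**Lower bound.** Let $\Lambda=\sum_{k=0}^J\pi_k\Lambda_{\delta_k}$ be the slicing of Algorithm 1, so that $\pi_k\asymp2^{-(J-k)/4}$. By Proposition 3.3,
$$T_k\lesssim2^{(J-k)/(4p)}\,SW_{p,\Lambda}/\Theta_p(R,\delta_k).$$
We also have
$$\frac{\delta_k}{\Theta_p(R,\delta_k)}\lesssim2^{-(J-k)m/\max(p,2)}\,\frac{\delta_J}{\Theta_p(R,\delta_J)} .$$
For $p\le2$ this is immediate, and for $p>2$ it follows from (2) and the monotonicity of $\Psi$.

Since $m/\max(p,2)>1/(4p)$, the sum in Lemma A.3 is dominated by a geometric series. If $D(\mu,\nu)\ge\varepsilon$, we obtain
$$\frac\varepsilon2\le4\sum_{k=0}^J\delta_kT_k\lesssim\frac{\delta_J}{\Theta_p(R,\delta_J)}\,SW_{p,\Lambda}(\mu,\nu).$$
As $\delta_J\asymp\varepsilon$, this gives $SW_{p,\Lambda}(\mu,\nu)\gtrsim\Theta_p(R,\varepsilon)$. ∎

### A.5 Proof of Theorem 3.4

Here constants may depend on $R$. Composing with a bi-Lipschitz homeomorphism and rescaling transfers slicings from one space to the other. The hyperbolic and Euclidean statements are therefore equivalent. Put $\kappa=\min\{(d+1)/2,\,1+d/p\}$, so that $\alpha_p^*=1/\max(p,\kappa)$.

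**Every smaller exponent is achieved.** Let $\Lambda=\sum_{k\ge0}\pi_k\Lambda_{\delta_k}$ with $\pi_k\propto(k+1)^{-2}$, and write $S=SW_{p,\Lambda}(\mu,\nu)$. Fix $a>\max(p,\kappa)$. Proposition 3.3 gives $T_k\le C_a\delta_k^{-a}S$. By Lemma A.3, for every $J$,
$$W_p^p(\mu,\nu)\le C_a'\big(\delta_J^p+\delta_J^{p-a}S\big).$$
If $0<S\le1$, take $\delta_J\asymp S^{1/a}$ to get $W_p\le C_a''S^{1/a}$. If $S=0$, let $J\to\infty$. If $S>1$, use $W_p\le2R$.

**No exponent exceeds $1/\kappa$.** This follows from Theorem 3.1 and $W_p\ge D$ by letting $\varepsilon\to0$.

**No exponent exceeds $1/p$.** Since $\kappa>1$, we may assume $p>1$. The ball contains a bi-Lipschitz copy of $[0,1]^2$, so it suffices to work in this square.

Form a ladder from the two vertical sides and the $K\ge2$ rungs $[0,1]\times\{i/K\}$, $1\le i\le K$. Independently for each rung, keep its closed left half or its closed right half, with equal probabilities. The remaining set $\mathcal L$ has two components, at distance at least $1/K$ from each other, and has total length at most $2K$. Let $\beta$ be normalized length on $\mathcal L$. For $0<\eta\le1/2$, put
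$$\mu=(1-\eta)\beta+\eta\,\delta_{(0,0)},\qquad\nu=(1-\eta)\beta+\eta\,\delta_{(1,0)} .$$
Mass $\eta$ must pass between the components, so $W_p(\mu,\nu)\ge\eta^{1/p}/K$.

Fix a 1-Lipschitz $f$. Let $I$ be the interval between $f(0,0)$ and $f(1,0)$, and let $U=I\setminus f(\mathcal L)$. If $t\in I$ is attained on neither vertical side, then $f-t$ has opposite signs on the two sides, so $t$ is attained on every rung. Hence $\mathbb P(t\in U)\le2^{-K}$ for all $t\in I$. Since $|U|\le|I|\le1$, it follows that
$$\mathbb E|U|^{p-1}\le2^{-K\min(1,p-1)} .$$

By (3), both projected measures dominate $(4K)^{-1}dt$ on $I\setminus U$. Their distribution functions differ by $\eta$ inside $I$ and agree outside it. So (4) gives $|J_y|\le|U|+4K\eta$ for every $y$. Also $\int_0^1|J_y|\,dy=\eta|I|\le\eta$. Therefore
$$W_p^p(f_\#\mu,f_\#\nu)\le\eta\,(|U|+4K\eta)^{p-1}.$$

Take $K=\lceil C\log(1/\eta)\rceil$ with $C=C(p)$ large. Average over the ladder and over $f\sim\Lambda$, where $\Lambda$ is any slicing. Some ladder then satisfies $SW_{p,\Lambda}(\mu,\nu)\lesssim K\eta$. Letting $\eta\to0$ rules out every $\alpha>1/p$. ∎

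### A.6 Proof of Proposition 5.1

Write $f_v=P^v$ in the geodesic case and $f_v=-B^v$ in the horospherical case. The sign does not affect the discrepancy.

**Rescaled charts.** Fix $x_0=(r_0,u_0)$, and put $\ell=e^{-r_0}$ and $a=\sqrt{1+\ell^2|w|^2}$ for $w\in\mathbb R^m$. We introduce coordinates $(X,Y)\in\mathbb R^m\times(0,\infty)$ on $\mathbb H^d$, parametrize directions $v$ by $w$, and define a function $S_w$ with the same level sets as $f_v$.

*Geodesic case.* Rotate so that $u_0=e_1$. In the Klein coordinates $(k_1,k')=u\tanh r$, the level sets are affine hyperplanes (cf. Berenstein et al., 1997). Put
$$X=k'/\ell,\qquad Y=(1-k_1)/\ell^2,\qquad v=(1,\ell w)/a .$$
This parametrizes an open hemisphere of directions, and (1) gives
$$S_w:=Y-w\cdot X=\frac{1-a\tanh f_v}{\ell^2},\qquad d\lambda=c_d\,\ell^ma^{-d}\,dw .$$
In Klein coordinates $(q_1,q')$ centered at $x_0$,
$$(X,Y)=\frac{2\,(q',\,1-q_1)}{(1+\ell^2)+(1-\ell^2)q_1}.$$
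These maps are diffeomorphisms onto their images and depend smoothly on $\ell\in[0,1]$. So on $B(x_0,1)$ the chart and its inverse have derivatives bounded uniformly in $x_0$, and the image lies in a fixed compact subset of $\{Y>0\}$.

*Horospherical case.* Use the upper half-space model with $o=(0,1)$ and $x_0=(0,\ell)$. Write its points as $\ell(X,Y)$, and let $v$ be the ideal point $\ell w$. Then
$$S_w:=\frac{|X-w|^2+Y^2}Y=a^2e^{r_0-f_v},\qquad d\lambda=c_d'\,\ell^ma^{-2m}\,dw .$$
Dilations are isometries, so this chart is also uniform in $x_0$.

In both cases, regard $S=S_w$ as a function of $w$ and $t=f_v$. Then
$$|\partial_tS|+e^{(r_0-t_+)_+}\lesssim1+|S|+|w|^2,\qquad|v-u_0|\le2\ell|w|,\qquad\frac{\ell^m}{(1+|w|)^{2d}}\lesssim\frac{d\lambda}{dw}\lesssim\ell^m. \tag{8}$$
Only the first bound in the geodesic case needs comment. With $y=(1-\tanh t)/\ell^2$, it follows from $y\ge e^{2(r_0-t_+)}$, $|\partial_tS|\le2ay$ and $ay\le|S|+|w|^2$.

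**Lemma A.4 (Local synthesis).** *There is $L=L(d)$ such that every smooth $\varphi$ supported in $B(x_0,1)$ can be written, on all of $\mathbb H^d$, as*
$$\varphi(x)=\int G(v,f_v(x))\,d\lambda(v),$$
*where*
$$|G|+|\partial_tG|\lesssim\|\varphi\|_{C^L}\,e^{mr_0}\,(1+e^{r_0}|v-u_0|)^{-d}\,e^{-d(r_0-t_+)_+}.$$

*Proof.* Normalize $\|\varphi\|_{C^L}=1$, with $L$ large. By (8), it suffices to find, for a large $N=N(d)$, a function $H$ with
$$\varphi=\int_{\mathbb R^m}H(w,S_w)\,dw,\qquad|H(w,s)|+|\partial_sH(w,s)|\lesssim(1+|w|+|s|)^{-N}. \tag{9}$$
We then take $G=(dw/d\lambda)\,\mathrm{Re}\,H(w,S)$, and $G=0$ for directions that are not parametrized.

Let $\Phi=\varphi$ in the geodesic case and $\Phi=Y^{-m/2}\varphi$ in the horospherical case, extended by zero to $\mathbb R^d$. Put $M=3N$. Choose $\phi_0,\dots,\phi_{M-1}\in C_c^\infty((-2,-1))$ dual to the monomials $1,\dots,Y^{M-1}$, and subtract from $\Phi$ the function
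$$\sum_{j<M}\phi_j(Y)\int\Phi(X,y)\,y^j\,dy .$$
This does not change $\Phi$ on $\mathbb H^d$, and it makes its first $M$ moments in $Y$ vanish. Thus $\Phi$ is the $M$-th derivative in $Y$ of a smooth compactly supported function. Its Fourier transform satisfies
$$|\nabla^k\widehat\Phi(\xi,\eta)|\lesssim|\eta|^{M-k}(1+|\xi|+|\eta|)^{-A}\qquad(k\le M), \tag{10}$$
where $A$ can be made as large as needed by increasing $L$.

*Geodesic case.* Substitute $(\xi,\eta)=(-\tau w,\tau)$ in the Fourier inversion formula. This gives the identity in (9) with
$$H(w,s)=(2\pi)^{-d}\int|\tau|^m\,\widehat\Phi(-\tau w,\tau)\,e^{i\tau s}\,d\tau .$$
Integrating by parts $k\le N$ times and using (10), we get $|s|^k(|H|+|\partial_sH|)\lesssim(1+|w|)^{2k-M-d}$. This implies the bound in (9).

*Horospherical case.* For $\tau\ne0$ and $Y>0$, the Fresnel integral gives
$$\int e^{i(\xi\cdot w+\tau S_w)}\,dw=c(\tau)\,Y^{m/2}\,e^{i(\xi\cdot X+\eta Y)},\qquad\eta=\tau-\frac{|\xi|^2}{4\tau}, \tag{11}$$
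where $c(\tau)=(\pi/|\tau|)^{m/2}e^{i\pi m\,\mathrm{sign}(\tau)/4}$. For fixed $\xi$, the map $\tau\mapsto\eta$ is an increasing bijection from $\{|\tau|>|\xi|/2\}$ onto $\mathbb R\setminus\{0\}$. Set
$$h(\xi,\tau)=\frac{\partial_\tau\eta\;\widehat\Phi(\xi,\eta)}{(2\pi)^d\,c(\tau)}\,\mathbf 1_{\{|\tau|>|\xi|/2\}},\qquad H(w,s)=\iint h(\xi,\tau)\,e^{i(\xi\cdot w+\tau s)}\,d\xi\,d\tau .$$

On the cone $|\tau|>|\xi|/2$, we have $|\eta|\le|\tau|\le|\eta|+|\xi|/2$ and $|\nabla^k\eta|\lesssim|\tau|^{1-k}$. By (10), for $k\le N$,
$$|\nabla^kh|\lesssim|\eta|^{M-2k}(1+|\xi|+|\tau|)^{-A'}$$
on this cone, with $A'$ as large as needed. These derivatives vanish at the boundary of the cone, where $\eta=0$. So $h$ and $\tau h$ are $C^N$ on $\mathbb R^d$ with integrable derivatives, which gives the bound in (9).

Finally, (11) and Fourier inversion give $\int H(w,S_w)\,dw=Y^{m/2}\Phi=\varphi$. To justify the exchange of integrals, insert a factor $e^{-\vartheta|w-X|^2}$ and let $\vartheta\downarrow0$. The regularized integral in (11) has modulus at most $|c(\tau)|Y^{m/2}$, so dominated convergence applies. ∎

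**Lower bound.** Here constants may depend on $\varepsilon$. Suppose $D(\mu,\nu)\ge\varepsilon$. Extend an optimal test function to $\mathbb H^d$ and smooth it at scale $\varepsilon/4$. We obtain $\varphi$ with $\|\varphi\|_{C^L}\lesssim1$ and $\int\varphi\,d(\mu-\nu)\ge\varepsilon/2$.

Take a maximal $\frac12$-separated set of points $x_i=(r_i,u_i)$ in $\mathbb H^d$, and a partition of unity subordinate to the balls $B(x_i,1)$ with uniformly bounded derivatives. Apply Lemma A.4 to the pieces of $\varphi$ that meet $B_R$, and sum.

Among the points with $r_i\in[k,k+1)$, any cap of radius $e^{-k}$ contains $O(1)$ of the directions $u_i$, counted with multiplicity. Since $d>m$, the sum of $(1+e^k|v-u_i|)^{-d}$ over these points is $O(1)$. Thus $\varphi=\int G(v,f_v)\,d\lambda$ on $B_R$, with
$$|\partial_tG(v,t)|\lesssim\sum_{k\ge0}e^{mk}e^{-d(k-t_+)_+}\lesssim e^{mt_+}.$$
In particular, $|G(v,t)-G(v,t')|\lesssim|t-t'|\,(e^{mt_+}+e^{mt'_+})$. Integrate against the monotone coupling of the projected measures, and then over $v$. With $p'$ the conjugate exponent, Hölder's inequality gives
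$$\frac\varepsilon2\lesssim SW_{p,\Lambda}(\mu,\nu)\,\sup_{x\in B_R}\big\|e^{m\,f_v(x)_+}\big\|_{L^{p'}(d\lambda(v))}. \tag{12}$$

Suppose $f_v(x)>t\ge0$, and let $\theta=\angle(u,v)$. By (1), we have $\theta<\pi/2$ and $\sin\theta\le2e^{-t}$. In the horospherical case this uses $\cosh r-\sinh r\cos\theta\ge\sin\theta$. Hence
$$\lambda\{v:f_v(x)>t\}\lesssim e^{-mt}.$$
Since $f_v(x)\le R$, the norm in (12) is $\lesssim e^{mR(1-1/p')}=V^{1/p}$. Therefore $SW_{p,\Lambda}(\mu,\nu)\gtrsim V^{-1/p}$.

**Upper bound.** We use vanishing moments, as in the Euclidean examples of Carlier et al. (2025). Take $r_0=R-1$. In either chart, $x_0=(0,Y_0)$ with $Y_0\in[1,2]$. For some $c\in(0,1/2)$ independent of $R$, the box $\{|X|\le c,\ |Y-Y_0|\le c\}$ lies in $B(x_0,1)$. Let
$$d\sigma=\phi(X)\,\psi(Y-Y_0)\,dX\,dY$$
be supported in this box, where $\phi$ and $\psi$ are fixed smooth functions whose moments of order less than $d$ vanish. Normalize so that $\|\sigma\|_{TV}=2$, and let $\mu=\sigma^+$ and $\nu=\sigma^-$. The charts are uniformly bi-Lipschitz on the box, so $D(\mu,\nu)\ge\varepsilon_0(d)>0$. We claim that
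$$\|(S_w)_\#\sigma\|_{TV}\lesssim(1+|w|)^{-d}. \tag{13}$$
It suffices to treat $|w|\ge5$. Put $\hat w=w/|w|$.

In the geodesic case, write $\psi=\tilde\psi^{(d)}$ with $\tilde\psi$ compactly supported. Every smooth $F$ satisfies $\partial_Y[F(S_w)]=-|w|^{-1}\partial_{\hat w}[F(S_w)]$. Integrating by parts $d$ times in $Y$, and then $d$ times in the direction $\hat w$, gives
$$\Big|\int F(S_w)\,d\sigma\Big|=|w|^{-d}\,\Big|\int F(S_w)\,\partial_{\hat w}^d\phi(X)\,\tilde\psi(Y-Y_0)\,dX\,dY\Big|\lesssim|w|^{-d}\|F\|_\infty .$$

In the horospherical case, $Y_0=1$ and $S_w/|w|^2=Q(X/|w|,Y)$, where
$$Q(z,Y)=|z-\hat w|^2/Y+Y/|w|^2 .$$
For $|z|\le1/2$ and $|Y-1|\le1/2$, we have $\partial_YQ\le-1/18$, and each derivative of $Q$ is bounded uniformly in $w$. The image of $\psi(Y-1)\,dY$ under $Q(z,\cdot)$ therefore has a smooth density $\varrho(z,s)$ whose support and derivatives are uniformly bounded. The image of $\sigma$ under $S_w/|w|^2$ has density
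$$\int\phi(X)\,\varrho(X/|w|,s)\,dX .$$
By Taylor's formula and the vanishing moments of $\phi$, this is $O(|w|^{-d})$. This proves (13).

Finally, $f_v$ is a function of $S_w$, and $f_v(B(x_0,1))$ has diameter at most 2. So the projected cost $W_p^p$ is at most $2^p\|(S_w)_\#\sigma\|_{TV}$. In the geodesic case, the two hemispheres contribute equally because $P^{-v}=-P^v$. By (8) and (13),
$$SW_{p,\Lambda}^p(\mu,\nu)\lesssim\ell^m\int_{\mathbb R^m}(1+|w|)^{-d}\,dw\lesssim\frac1V .\qquad∎$$
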